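# WEAK AND STRONG CONSISTENCY OF THE KERNEL ESTIMATE OF A LIGHT-TAILED DENSITY IN EVERY INVARIANT NORM

Claude

*Autonomous unpublished manuscript*

The error of a kernel density estimate is measured in an arbitrary lower semicontinuous norm which is finite on smooth rapidly decreasing functions, is unchanged by translations and is changed boundedly by dilations. The kernel decreases rapidly and is Hölder continuous in the norm. For densities with regular and light tails, among them finite normal mixtures and all continuous densities of compact support, weak, strong and complete consistency are shown to be equivalent for every bounded sequence of window widths. Under a summability condition, the almost sure rate of the random part of the error is that of its mean. For a bounded symmetric unimodal density $f$ on the line, weak consistency implies complete consistency in all such norms if and only if $f(Bx)\le f(x)^2$ for some $B$ and all large $x$.

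*AMS subject classifications.* Primary 62G07, 60F15; Secondary 60E15, 60B12.

*Key words and phrases.* Density estimate, kernel, strong consistency, complete convergence, invariant norm, concentration inequality, selector process.

**1. Introduction.** Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbf R^d$. The estimate of Rosenblatt (1956), with kernel $K$ and window width $h=h(n)$, is

$$f_n(x)=n^{-1}\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$

It is *weakly* or *strongly* consistent in a given norm if $\|f_n-f\|\to0$ in probability or almost surely. It is *completely* consistent if $\sum_n\Pr[\|f_n-f\|>\eta]<\infty$ for every $\eta>0$.

Silverman (1978, Theorem C) found that, for the uniform error in a derivative of $f$, the same condition on $h$ is necessary and sufficient for weak and for strong consistency. The two notions also coincide for the uniform error in $f$ (Bertrand-Retali (1978)) and for the $L_1$ error (Devroye (1983)), though not for the error at one point (Deheuvels (1974)). In each case the coincidence is discovered by working out the condition on $h$, which varies with the norm. Almost sure rates and exponential bounds have likewise been obtained norm by norm: see Silverman (1978), Stute (1982), Giné and Guillou (2002) and Einmahl and Mason (2005) for the uniform norm, and Goldenshluger and Lepski (2011) for $L_p$.

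This paper asks whether the coincidence has a cause common to all these norms. The cause turns out to be that they are insensitive to the choice of origin and, up to constants, to the unit of measurement. For light-tailed densities and suitable kernels, Theorem A gives the equivalence in every norm of this kind, without finding the condition on $h$. Theorem B extends Silverman's almost sure bound, with its factor $(1+\Lambda)^{1/2}$, to the same norms, apart from a constant.

The earlier theorems, each for its own norm, need no tail condition. The final section shows that a theorem for all norms does need one, and identifies it for complete consistency when $f$ is bounded, symmetric and unimodal on the line.

General concentration inequalities do not suffice for these results. They require the size of one summand in (1), and the variance of each linear functional of norm one, to be small compared with $1/\log n$, while weak consistency directly gives only that they tend to zero. Translations will be used to dispose of the first quantity, by combining a theorem of Park and Pham (2024) with a colouring argument from Lovász (1979, Problem 13.33). Dilations will be used to control the second. That symmetry improves concentration is familiar from Friedgut and Kalai (1996), although their method is not used.

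Window widths are taken to satisfy $0<h\le1$; any other fixed bound would do. A subscript $h$, $\lambda$ or $\epsilon$ on a function denotes dilation as in (1), and $\|\cdot\|_1$, $\|\cdot\|_2$ are Lebesgue norms. The $\sigma_i$ are independent random signs, and $0/0=0$. Constants $C$ may change from line to line. They may depend on $f$, $K$, the norm and any parameters $\gamma,\eta$ in the statement concerned, but never on $n$, $h$, $t$ or a class of functions.

**2. Preliminary results.** The results of this section concern empirical processes and make no reference to kernels. The density will be required to satisfy the following conditions, for some constants $A$ and $J$.

(C1)

- (a) There is an average $q$ of at most $J$ translates of $f$ such that $f(\lambda x+a)\le Aq(x)$ for all $x$, $1\le\lambda\le2$ and $|a|\le1$.
- (b) For all small $\epsilon$, the set $\{f\ge\epsilon^2\}$ can be covered by $J$ translates of $\{f\ge\epsilon\}$.

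Both hold for a continuous density of compact support. Suppose next that $f(x)=\psi(|x|)$ with $\psi$ bounded and nonincreasing. Then (a) holds, because $|\lambda x+a|\ge|x|-1$, while a finite set of translations suffices to bring any $x$ one unit nearer the origin or into a ball on which $f$ is bounded away from zero. If also $\psi(Br)\le\psi(r)^2$ for some $B$ and all large $r$, the radii of the two sets in (b) have bounded ratio, so (b) holds. Repeated use of (a) and (b) shows that (C1) survives affine changes of variable and finite mixing. Thus normal, Laplace and logistic densities and their finite mixtures are included.

Call a class of functions on $\mathbf R^d$ *regular* if it is uniformly bounded, uniformly equicontinuous and closed under translation. Suprema over such a class may be taken over a countable subclass.

Symmetrization, contraction and Lévy's inequalities are used as in Ledoux and Talagrand (1991). So are the Hoffmann-Jørgensen inequalities (their Proposition 6.8 and Theorem 6.20): if $S$ is a sum of independent random vectors of norm at most $b$, then

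$$\mathbb E\|S\|^2\le C(\mathbb E\|S\|+b)^2,\tag{2}$$

and, if the vectors are symmetric,

$$\mathbb E\|S\|\le C(b+r)\quad\text{whenever}\quad\Pr[\|S\|>r]\le1/24.\tag{3}$$

Talagrand's (1996) inequality, in the form given by Massart (2000), states the following. If $|g|\le b$ and $n\int g^2f\le s^2$ throughout a countable class, and $T=\sup_g|\sum_{i\le n}\{g(X_i)-\int gf\}|$, then

$$\Pr[T>C(\mathbb ET+st^{1/2}+bt)]\le e^{-t},\qquad t\ge1.\tag{4}$$

For a bounded class $\mathcal H$ of nonnegative functions and a finite collection $S$ of points, write $Z(S)=\sup_{g\in\mathcal H}\sum_{x\in S}g(x)$. This is monotone and subadditive in $S$.

Suppose the functions are defined on a finite set $\Omega$, and let $\Omega_p$ contain each point independently with probability $p\in(0,1)$. Theorem 1.2 of Park and Pham (2024) gives an absolute constant $L$ with the following property. If $\mathbb EZ(\Omega_p)>0$, there is a family $\mathcal W$ of subsets of $\Omega$, with $\sum_{W\in\mathcal W}p^{|W|}\le\frac12$, such that every $S$ with $Z(S)\ge L\,\mathbb EZ(\Omega_p)$ contains a member of $\mathcal W$. The first proposition deduces that large values of $Z$ can be blamed on a small set of points.

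PROPOSITION 1. *For $0<\theta<1$ there is a set $D\subset\Omega$, with $|D|\le(p\theta)^{-1}$, such that*

$$\Pr[Z(\Xi\setminus D)>2L\,\mathbb EZ(\Omega_p)]\le\theta$$

*for every random subset $\Xi$ satisfying $\Pr[S\subset\Xi]\le(p/2)^{|S|}$ for all $S$.*

PROOF. Assume $\mathbb EZ(\Omega_p)>0$, since otherwise $Z$ vanishes. The empty set is not in $\mathcal W$. Put $r=p/2$ and $\Delta(x)=\sum_{W\ni x}r^{|W|-1}$, so that

$$\sum_x r\Delta(x)=\sum_W|W|r^{|W|}\le\tfrac14 .$$

The set $D=\{\Delta>\theta\}$ therefore has the stated size. The probability that $\Xi$ contains two members of $\mathcal W$, possibly equal, whose intersection is a single point outside $D$ is at most $\sum_{x\notin D}r\Delta(x)^2\le\theta$.

Suppose there is no such pair. Take the points of $\Xi\setminus D$ in turn, colouring each red unless this would complete a red member of $\mathcal W$, and blue otherwise. No member is then entirely red. If $W'$ were entirely blue, any $x\in W'$ would belong to a member $W$ whose other points are red, and $W\cap W'$ would be $\{x\}$. Hence neither colour class contains a member of $\mathcal W$, and subadditivity gives the result.

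In a translation invariant problem the exceptional set can be avoided by moving the sample.

PROPOSITION 2. *Suppose $f$ satisfies* (C1) *and $\mathcal H$ is a regular class of nonnegative functions. Let $Z_n=Z(X_1,\ldots,X_n)$ and $m=\mathbb EZ_n$. Then, for every $\gamma\ge1$,*

$$\Pr[Z_n>Cm]\le n^{-\gamma}.$$

PROOF. Assume $m>0$, and for the moment that $n$ is large. Let $E=\{f\ge n^{-1/2}\}$. Let $Y$ be the outcome of $n$ independent trials, each of which yields either no point or a point with subprobability density at most $f1_E$. It will first be shown that

$$\Pr[Z(Y)>Cm]\le4n^{-1/4}.\tag{5}$$

Given $\rho>0$, choose a finite set $\Omega$ of disjoint cells, each of the same $q$-measure $\beta\le\rho$ and together of $q$-measure at least $1-\rho$, on each of which every $g\in\mathcal H$ oscillates by at most $m/n$. This is done by dividing a large cube into small cubes, cutting these into pieces of measure $\beta$, and discarding the remainders. Define $\underline Z$ on subsets of $\Omega$ by replacing each $g$ by its infimum on each cell. Put $p=2An\beta$, which is at most $\frac12$ if $\rho$ is small.

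By subadditivity and translation invariance, a sample of size at most $n$ from $q$ has $\mathbb EZ\le Jm$. A Poisson process of intensity $4Anq$ therefore has $\mathbb EZ\le(4A+1)Jm$. It meets the cells independently, each with probability $1-e^{-2p}\ge p$, and so $\mathbb E\underline Z(\Omega_p)\le(4A+1)Jm$.

Apply Proposition 1 with $\theta=n^{-1/4}$. The cells of $D$ have total $q$-measure at most $(2An\theta)^{-1}$. The part $D'$ of their union on which $Aq\ge n^{-1/2}$ thus has Lebesgue measure at most $n^{-1/4}$.

Let $U$ be uniform on the unit ball and independent of $Y$. Given $U$, each trial in $Y+U$ has subprobability density at most $Aq$, and lies in $\{Aq\ge n^{-1/2}\}$, by (C1)(a). The set $\Xi$ of cells met by $Y+U$ consequently satisfies $\Pr[S\subset\Xi]\le(An\beta)^{|S|}=(p/2)^{|S|}$. If $\rho$ is small enough, the points of $Y+U$ all lie in distinct cells, except with probability $n^{-1/4}$. Hence, for a constant $C_1$,

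$$\Pr[Z\{(Y+U)\setminus D'\}>C_1m]\le2n^{-1/4}.$$

On the other hand, fix $Y$ with $Z(Y)>2C_1m$, and choose $g$ with $\sum_{y\in Y}g(y)>2C_1m$. The points $y$ for which $y+U\in D'$ carry, in expectation, a fraction at most $Cn^{-1/4}$ of this sum. With probability at least $\frac12$ they carry at most half of it. In that case $Z\{(Y+U)\setminus D'\}>C_1m$, since $g(\cdot-U)\in\mathcal H$. This proves (5).

Three applications of (C1)(b) cover $\{f\ge n^{-4}\}$ by $J^3$ translates $E+c_j$. The observations in $E$ form a configuration of the kind considered in (5). So do those in $(E+c_j)\setminus E$, after translation by $-c_j$, because $f<n^{-1/2}$ outside $E$. Further, $E$ has Lebesgue measure at most $n^{1/2}$, so that (C1)(b) gives

$$\Pr[f(X_1)<n^{-4}]\le\sum_{i\ge0}n^{-4\cdot2^i}J^{i+4}n^{1/2}\le n^{-2}.$$

Subadditivity now yields $\Pr[Z_n>C_2m]\le n^{-1/5}$ for large $n$. By Markov's inequality this holds for all $n$ once $C_2$ is increased.

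Finally, cut $X_1,X_2,\ldots$ into consecutive blocks, ending each as soon as its value of $Z$ exceeds $C_2m$. Translation invariance gives $g\le m$ for all $g\in\mathcal H$, so each block has value at most $(C_2+1)m$. If $Z_n>j(C_2+1)m$, the first $j$ blocks all have length at most $n$. This has probability at most $n^{-j/5}$, and it remains to take $j\ge5\gamma$.

To pass to functions of either sign, let $\mathcal V(t)$ be the set of functions $v$ with $|v|\le f$ and $n\int v^2/f\le t$. For a class $\mathcal G$ define

$$M=\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i\le n}\sigma_ig(X_i)\Big|,\qquad V(t)=n\sup_{g\in\mathcal G,\ v\in\mathcal V(t)}\Big|\int gv\Big|.$$

In the notation of (4), $V(t)\le st^{1/2}$. The next result therefore shows that the term $bt$ may be deleted from (4) when the class is regular and $t=O(\log n)$. The splitting into a bounded part and a positive process is a device familiar from Giné and Zinn (1984).

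PROPOSITION 3. *Suppose $f$ satisfies* (C1), *$\mathcal G$ is regular and $\gamma\ge1$. For $1\le t\le\gamma\log n$,*

$$\Pr\Big[\sup_{g\in\mathcal G}\Big|\sum_{i\le n}\Big\{g(X_i)-\int gf\Big\}\Big|>C\{M+V(t)\}\Big]\le2e^{-t}.$$

PROOF. Put $R=M+V(t)$, which may be assumed positive, and $b=R/t$. Write $g=g'+g''$, where $g'=\max\{-b,\min(g,b)\}$.

Let $v=fg'/b$ and $Q=n\int v^2/f$. If $Q>t$, then $(t/Q)^{1/2}v$ belongs to $\mathcal V(t)$, and

$$V(t)\ge(t/Q)^{1/2}\,n\int gv\ge b(tQ)^{1/2}>R,$$

which is impossible. Thus $v\in\mathcal V(t)$, and it follows that

$$n\int g'^2f\le R^2/t,\qquad n\int|g''|f\le n\int gv\le R.$$

Both $g'$ and $|g''|$ are contractions of $g$ vanishing at zero, so their centred suprema have mean at most $4M$. By (4), the centred supremum of the functions $g'$ is at most $CR$, except with probability $e^{-t}$. The functions $|g''|$ form a regular class with $\mathbb EZ_n\le4M+R$. By Proposition 2 their contribution is at most $CR$, except with probability $n^{-\gamma}\le e^{-t}$.

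**3. Consistency and rates of convergence.** The error is measured by a map $\|\cdot\|$ from $L_1(\mathbf R^d)$ to $[0,\infty]$. The following conditions are placed on this map and on the kernel, for some constants $A$ and $\alpha>0$.

(C2)

- (a) $\|\cdot\|$ is a lower semicontinuous seminorm, finite on Schwartz functions.
- (b) $\|u(\cdot-a)\|=\|u\|$ for all $u$ and $a$.
- (c) $\|u_\lambda\|\le A\|u\|$ for all $u$ and $\frac12\le\lambda\le2$.

(C3)

- (a) $\int|x|^k|K(x)|\,dx<\infty$ for every $k\ge0$.
- (b) $\|K\|<\infty$, and $\|K(\cdot-a)-K\|\le A|a|^\alpha$ for all $a$.

Conditions (C2) hold for the $L_p$, Orlicz, Lorentz, Morrey, Hölder, Sobolev, Besov and BMO norms, for total variation, for the $L_p$ norms of the Fourier transform, and for the supremum of any derivative. Every Schwartz kernel, in particular the normal density, satisfies (C3) whatever the norm.

THEOREM A. *Suppose* (C1), (C2) *and* (C3) *hold. For any sequence of window widths in $(0,1]$, weak consistency, strong consistency, complete consistency and the condition $\mathbb E\|f_n-f\|\to0$ are equivalent.*

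To prove Theorem A, the problem is first put in the form of Section 2. By (C2)(a) and the Hahn–Banach theorem, $\|u\|=\sup_{\phi\in\Phi}\int\phi u$, where $\Phi$ consists of all $\phi\in L_\infty$ with $|\int\phi u|\le\|u\|$ for every $u$. This representation gives Jensen's and Minkowski's inequalities for the norm. Together with (C2)(b) and (c) it shows that, for some $\kappa\ge1$,

$$\|u*v\|\le\|u\|\,\|v\|_1,\qquad\|u_\lambda\|\le C\lambda^{-\kappa}\|u\|\quad(0<\lambda\le1).\tag{6}$$

Let $\mathcal G$ consist of the functions $g(x)=\int\phi(y)K_h(y-x)\,dy$ with $\phi\in\Phi$. By (C3)(b) this class is regular. The supremum in Proposition 3 is $n\|f_n-\mathbb Ef_n\|$, and $V(t)$ is the supremum of $n\|K_h*v\|$ over $\mathcal V(t)$. Put

$$\mu_n=\mu_n(h)=\mathbb E\|f_n-\mathbb Ef_n\|+n^{-1/2},\qquad\ell_n=1+\log(n^{1/2}\mu_n).$$

If $\|f\|<\infty$, Jensen's inequality and symmetrization give

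$$\|K_h\|\le M\le2n\,\mathbb E\|f_n-\mathbb Ef_n\|+n^{1/2}\|K_h*f\|\le Cn\mu_n.\tag{7}$$

It remains to bound $V(t)$. The idea is that a rapidly oscillating perturbation of the density cannot be detected after a random translation and dilation, so its norm cannot much exceed that of the noise. The second moment calculation used is standard in testing theory; see Ingster and Suslina (2003). Inequality (12) below is a relative of the orthogonality relation for wavelets of Grossmann and Morlet (1984).

PROPOSITION 4. *Suppose* (C1)(a), (C2) *and* (C3) *hold and $\|f\|<\infty$. For all $t\ge1$ and $v\in\mathcal V(t)$,*

$$\|K_h*v\|\le C(\mu_n+e^tn^{-1/2}).$$

PROOF. Put $\epsilon=\exp\{-t/(8\kappa)\}$. Since $\|v\|_1\le(t/n)^{1/2}$, it follows that $\epsilon^{-4\kappa}\|v\|_1\le e^tn^{-1/2}$. If $h\ge\epsilon^4$, the result is immediate from (6). Suppose then that $h<\epsilon^4$.

Let $\chi$ be a smooth probability density supported in the ball of radius $\frac13$. Fix an integer $N\ge2+2\kappa/\alpha$ and put $\epsilon_j=\epsilon h^{j/2}$ for $0\le j\le N$. Then

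$$K_h*v=K_h*\chi_\epsilon*v+\sum_{j<N}K_h*(\chi_{\epsilon_{j+1}}-\chi_{\epsilon_j})*v+(K_h-K_h*\chi_{\epsilon_N})*v.$$

By (6) the first term has norm at most $C\epsilon^{-\kappa}\|v\|_1$. By (6) and (C3)(b) the last has norm at most $Ch^{-\kappa}(\epsilon_N/h)^\alpha\|v\|_1\le C\|v\|_1$. It therefore suffices to fix $j<N$, to write $\psi=\chi_{\epsilon_{j+1}}-\chi_{\epsilon_j}$ and $w=\psi*v$, and to prove that

$$\|K_h*w\|\le C(\mu_n+\|v\|_1).\tag{8}$$

Put $\tau=h^{j/2}$. Let $\omega=(\lambda,a)$, where $\lambda$ is uniform on $[1,1+\tau]$ and $a$ is independent of $\lambda$ with density $\chi$. For any function $u$ write $u^\omega(x)=\lambda^du\{\lambda(x+a)\}$. The first step is to show that

$$\|K_h*w\|\le C\,\mathbb E_\omega\|K_h*w^\omega\|+C\|v\|_1.\tag{9}$$

Given $\phi\in\Phi$, define

$$\Gamma(\lambda)=\int\phi\,(K_{\lambda h}*w)=\int K(y)H(\lambda hy)\,dy,\qquad H(z)=\int\phi(x)w(x-z)\,dx.$$

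By (6), the derivatives of $H$ of order $k$ are bounded by $C_k\epsilon_{j+1}^{-\kappa-k}\|v\|_1$. By (C3)(a), $\Gamma$ therefore differs on $[1,1+\tau]$ from its Taylor polynomial of degree $k-1$ by at most

$$C_k\epsilon_{j+1}^{-\kappa}(\tau h/\epsilon_{j+1})^k\|v\|_1\le C_kh^{-N\kappa+k/4}\|v\|_1.$$

Here $\epsilon_{j+1}\ge h^N$ and $\tau h/\epsilon_{j+1}=h^{1/2}/\epsilon\le h^{1/4}$ have been used. Fix $k\ge4N\kappa$. A polynomial of degree less than $k$ is bounded on an interval by a constant, depending only on $k$, times the average of its modulus there. Hence $|\Gamma(1)|\le C\,\mathbb E_\omega|\Gamma(\lambda)|+C\|v\|_1$. Now $K_{\lambda h}*w$ is a translate of $(K_h*w^\omega)_\lambda$, so that $|\Gamma(\lambda)|\le A\|K_h*w^\omega\|$. Taking the supremum over $\phi$ gives (9).

The second step is to show that independent copies of $w^\omega$ are nearly orthogonal. The value $w^\omega(x)$ involves $v$ only at points within distance one of $\lambda x$. Condition (C1)(a) and the Cauchy–Schwarz inequality thus give

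$$|w^\omega|\le Cq,\qquad\int(w^\omega)^2/q\le C\int v^2/f\le Ct/n.\tag{10}$$

Let $\omega'$ be an independent copy of $\omega$ and put $I=\int w^\omega w^{\omega'}/q$. It is claimed that

$$n|I|\le Ct,\qquad n\,\mathbb E|I|\le Ct\epsilon^{1/2}.\tag{11}$$

The first bound follows from (10). For the second, take $y,z\in L_2$ and $u=\psi*z$, and let a circumflex denote the unitary Fourier transform with exponent $-2\pi i\xi\cdot x$. Apply Parseval's identity, average over $a$, and bound the resulting product of two factors by the mean of their squares. This gives

$$\mathbb E_a\Big|\int yu^\omega\Big|^2\le\lambda^d\iint|\hat\chi(\xi-\lambda\zeta)|\,|\hat y(\xi)|^2|\hat u(\zeta)|^2\,d\xi\,d\zeta.$$

The integrals of $|\hat\chi|$ along lines are bounded, so $\mathbb E_\lambda|\hat\chi(\xi-\lambda\zeta)|\le C/(\tau|\zeta|)$. Also $|\hat\psi|\le2$ and $\hat\psi(0)=0$, and $\psi$ is supported within distance $\epsilon_j$ of the origin, so $|\hat\psi(\zeta)|^2\le C\epsilon_j|\zeta|$. Since $\epsilon_j/\tau=\epsilon$,

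$$\mathbb E_\omega\Big|\int y\,(\psi*z)^\omega\Big|^2\le C\epsilon\,\|y\|_2^2\,\|z\|_2^2.\tag{12}$$

Now fix $\omega'$ and take $y=w^{\omega'}/q$. For each integer $i$, let $v^{(i)}$ be the restriction of $v$ to $\{2^i\le f<2^{i+1}\}$, and $y^{(i)}$ the restriction of $y$ to $\{Aq\ge2^i\}$. By (C1)(a), $(\psi*v^{(i)})^\omega$ vanishes outside the latter set. Hence (12) gives

$$\begin{aligned}\mathbb E_\omega|I|&\le C\epsilon^{1/2}\sum_i\|y^{(i)}\|_2\|v^{(i)}\|_2\\&\le C\epsilon^{1/2}\Big(\sum_i2^i\|y^{(i)}\|_2^2\Big)^{1/2}\Big(\sum_i2^{-i}\|v^{(i)}\|_2^2\Big)^{1/2}\\&\le C\epsilon^{1/2}\Big(\int y^2q\Big)^{1/2}\Big(\int v^2/f\Big)^{1/2},\end{aligned}$$

and (11) follows from (10).

For the last step, note that $\int w^\omega=0$. By (10), $q+cw^\omega$ is a probability density if the constant $c$ is small. Let $P_0$ be the law of a sample $Y_1,\ldots,Y_n$ from $q$, and $P_1$ the average over $\omega$ of the law of a sample from $q+cw^\omega$. By (11),

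$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E(1+c^2I)^n\le\mathbb E\,e^{c^2n|I|}\le1+Ct\exp\{Cc^2t-t/(16\kappa)\}.$$

This is bounded in $t$ if $c$ is fixed small enough.

Put $T=\|n^{-1}\sum K_h(\cdot-Y_i)-K_h*q\|$. Symmetrization, followed by splitting the sample among the translates of $f$ which make up $q$, gives $\int T\,dP_0\le2JM/n$. Then (2) and (7) give $\int T^2dP_0\le C\mu_n^2$. By the inequalities of Jensen and Cauchy–Schwarz,

$$c\,\mathbb E_\omega\|K_h*w^\omega\|\le\int T\,dP_1\le C\mu_n.$$

With (9) this establishes (8), and Proposition 4 is proved.

Taking $t=\ell_n$ in Proposition 4 gives $V(\ell_n)\le Cn\mu_n$. For $t\ge\ell_n$, rescaling $v$ shows that $V(t)\le(t/\ell_n)^{1/2}V(\ell_n)$. Proposition 3 and (7) now yield the basic inequality.

PROPOSITION 5. *Suppose* (C1), (C2) *and* (C3) *hold, $\|f\|<\infty$ and $\gamma\ge1$. For $1\le t\le\gamma\log n$,*

$$\Pr[\|f_n-\mathbb Ef_n\|>C\mu_n(1+t/\ell_n)^{1/2}]\le2e^{-t}.$$

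Take $t=\gamma\log n$ and $\eta>0$, and consider separately whether or not $\mu_n\ge n^{-(1-\eta)/2}$. In either case, for $n\ge3$,

$$\Pr[\|f_n-\mathbb Ef_n\|>C(\mu_n+n^{-1/2+\eta})]\le2n^{-\gamma}.\tag{13}$$

The proof of Theorem A can now be finished. Each of the other three conditions implies weak consistency, so assume weak consistency. Since $\|f_n\|\le\|K_h\|<\infty$, necessarily $\|f\|<\infty$.

Let $f_n'$ be formed from an independent sample $X_1',\ldots,X_n'$. Then $f_n-f_n'$ is a sum of independent symmetric terms and tends to zero in probability. By Lévy's inequality so does its largest term. Hence, for each $\eta>0$,

$$n\Pr[\|K_h(\cdot-X_1)-K_h(\cdot-X_1')\|>n\eta]\to0.$$

With probability tending to one, $K_h(\cdot-X_1)$ is therefore within $n\eta$ of every $K_h(\cdot-X_i')$, and so of their average $f_n'$. It follows that $\|K_h\|\le n\eta+\|f\|+1$ for large $n$, and thus $\|K_h\|/n\to0$.

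By (3), $\mathbb E\|f_n-f_n'\|\to0$, and Jensen's inequality gives $\mu_n\to0$. Weak consistency then forces $\|\mathbb Ef_n-f\|\to0$. Convergence in mean follows at once, and complete consistency follows from (13) with $\gamma=2$ and $\eta=\frac14$. Strong consistency is a consequence of the Borel–Cantelli lemma. This proves Theorem A.

The next theorem gives rates. In its second part the estimate with window width $h$ is written $f_{n,h}$.

THEOREM B. *Suppose* (C1), (C2) *and* (C3) *hold and $\|f\|<\infty$. If $\sum_n(n^{1/2}\mu_n)^{-\Lambda}<\infty$ for some $\Lambda>0$, then*

$$1\le\limsup_{n\to\infty}\frac{\|f_n-\mathbb Ef_n\|}{\mathbb E\|f_n-\mathbb Ef_n\|}\le C(1+\Lambda)^{1/2}\quad\text{a.s.},\tag{14}$$

*where $C$ depends neither on $\Lambda$ nor on the window widths. Without the summability condition, for any $\gamma,\eta>0$,*

$$\limsup_{n\to\infty}\ \sup_{n^{-\gamma}\le h\le1}\frac{\|f_{n,h}-\mathbb Ef_{n,h}\|}{\mu_n(h)+n^{-1/2+\eta}}\le C\quad\text{a.s.}\tag{15}$$

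In the setting of Theorem B of Silverman (1978), $n^{1/2}\mu_n$ is of order $\{h^{-1}\log(1/h)\}^{1/2}$. The summability condition then holds for some $\Lambda$ exactly when Silverman's condition $\sum h^\Lambda<\infty$ holds for some $\Lambda$. The bound (15) is of the type obtained by Einmahl and Mason (2005) for the uniform norm, and applies to window widths chosen from the data.

To prove (14), note that $n^{1/2}\mu_n\to\infty$, so the denominator is asymptotic to $\mu_n$. Apply Proposition 5 with $\gamma=2$ and $t=\min(1+\Lambda\ell_n,2\log n)$. The resulting probabilities are summable, which gives the upper bound.

By (2) and (7), the ratio in (14) has bounded second moment, and its mean is one. By the Paley–Zygmund inequality it exceeds any fixed number less than one with probability bounded away from zero. It therefore does so infinitely often with positive probability, and with probability one by the Hewitt–Savage law.

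To prove (15), let $1\le\lambda\le2$ and $0<\epsilon\le1$. Smoothing by $\chi_\epsilon$ and using (6) and (C3) gives

$$\|K_\lambda-K\|\le C\epsilon^\alpha+C(\lambda-1)\epsilon^{-\kappa-1}.$$

Hence $\|K_{\lambda h}-K_h\|\le Ch^{-\kappa}(\lambda-1)^{\alpha'}$ for some $\alpha'>0$. There is thus a grid in $[n^{-\gamma},1]$, of size polynomial in $n$, on which every $K_h$ in this range is approximated in norm to within $1/n$. Apply (13) with a large exponent at each point of the grid, and use the Borel–Cantelli lemma.

**4. Necessity of the conditions.** The tail condition (C1)(b) entered only through Proposition 2. It might be suspected of being an artefact of the proof, but the following theorem shows otherwise.

THEOREM C. *Let $d=1$, and let $f$ be bounded, even and nonincreasing on $[0,\infty)$. The condition*

$$f(Bx)\le f(x)^2\quad\text{for some }B>1\text{ and all large }x\tag{16}$$

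*is necessary and sufficient for weak consistency to imply complete consistency for every seminorm satisfying* (C2), *every kernel satisfying* (C3) *and every sequence of window widths in $(0,1]$.*

*If $\int|x|^pf(x)\,dx=\infty$ for some $p>0$, the seminorm, kernel and window widths can be chosen so that the estimate is weakly but not strongly consistent.*

Sufficiency follows from Theorem A and the remarks after (C1). The other two statements come from one construction.

Let $G(x)=\Pr[|X_1|>x]$, which in both cases is positive for all $x$. Given integers $k_i\ge2$ tending to infinity and numbers $x_i\ge1$, put

$$N_i=k_i\big\lfloor\{k_i^2G(x_i)\}^{-1}\big\rfloor,\qquad\delta_i=N_i^{-3}.$$

The $x_i$ will be chosen successively, and so large that $N_1\ge2$ and $N_{i+1}\ge N_i^4$. Define

$$\|u\|_{(i)}=\frac{N_i}{k_i}\sup\ \min(\lambda,\lambda^{-1})\sum_{j=1}^{k_i}\Big|\int_{y_j-\lambda\delta_i}^{y_j+\lambda\delta_i}u\Big|,\qquad\|u\|=\sup_i\|u\|_{(i)}.$$

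The first supremum is over all $\lambda>0$ and all points $y_1,\ldots,y_{k_i}$ at mutual distances at least $\lambda x_i$. With $I$ ranging over intervals,

$$\|u\|_{(i)}\le2N_i^{-2}\sup|u|,\qquad\|u\|_{(i)}\le N_i\sup_I\Big|\int_Iu\Big|.\tag{17}$$

Conditions (C2) hold with $A=2$, and the kernel $K(x)=\max(1-|x|,0)$ satisfies (C3). Take $h=\delta_i$ for $N_i\le n\le2N_i$, and $h=n^{-1/2}$ for all other $n$.

This estimate is weakly consistent. For all $n$, Kolmogorov's theorem gives $\sup_I|\int_I(f_n-f)|=O_p(n^{-1/2})$. When $h=n^{-1/2}$, integration by parts also gives $\sup f_n=O_p(1)$. Along these $n$, the first bound in (17) deals with large $i$ and the second with each fixed $i$.

Suppose then that $N_i\le n\le2N_i$. The seminorms of $f_n-f$ with index less than $i$ are at most $N_{i-1}O_p(N_i^{-1/2})$. Those with index greater than $i$ are at most $CN_{i+1}^{-2}N_i^3$. Both bounds tend to zero, as does $\|f\|_{(i)}$.

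Except with probability $2/k_i+C/N_i$, the observations lie in $[-x_i,x_i]$ and are more than $\delta_i$ apart. In that case each interval in the definition of $\|f_n\|_{(i)}$ receives mass from at most $2\lambda+3$ observations, and at most $3+4/\lambda$ of the intervals receive any. Hence

$$\|f_n\|_{(i)}\le k_i^{-1}\sup_\lambda\ \min(\lambda,\lambda^{-1})(2\lambda+3)(3+4/\lambda)\le35/k_i,$$

and weak consistency follows.

On the other hand, suppose $N_i\le n\le2N_i$ and that $k_i$ of the observations are at mutual distances at least $x_i$. Taking $\lambda=1$ shows that $\|f_n\|_{(i)}\ge\frac12$, so that $\|f_n-f\|>\frac14$ if $i$ is large. The probability that a sample of size $N_i$ contains $k_i$ such points is at least

$$\pi_i=\Big\{\frac{G(k_ix_i)}{4k_i^2G(x_i)}\Big\}^{k_i}.$$

To see this, divide the sample into $k_i$ equal groups and try to choose one point from each in turn. The points already chosen exclude a set of length at most $2k_ix_i$. By symmetry and unimodality, its complement has probability at least $G(k_ix_i)$. The next group meets this complement with probability at least $\frac12(N_i/k_i)G(k_ix_i)$, and the bound follows.

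Suppose that (16) fails. Then for every integer $k\ge2$ there are arbitrarily large $x$ with

$$G(kx)>G(x)^{1+1/(2k)}.\tag{18}$$

For otherwise iteration would give $G(Bx)\le G(x)^4$ for some $B$ and all large $x$, and $G$ would decrease faster than any power. Monotonicity of $f$ would then give, for large $x$,

$$f(2Bx)\le G(Bx)\le G(x)^4,\qquad G(x)\le2\{G(x)-G(Bx)\}\le4Bxf(x).$$

The second relation implies $G(x)^2\le f(x)$ for large $x$, and (16) would hold with $2B$ in place of $B$.

Take $k_i=i+1$ and choose $x_i$ to satisfy (18). Then $\pi_i\ge(4k_i^2)^{-k_i}G(x_i)^{1/2}$, so that $N_i\pi_i\ge1$ if $x_i$ is large enough. Thus $\sum_n\Pr[\|f_n-f\|>\frac14]$ diverges, and necessity is proved.

Suppose finally that the $p$th absolute moment is infinite. For every $k\ge2$ there are arbitrarily large $x$ with $G(kx)\ge k^{-p-1}G(x)$, since otherwise $G(x)=O(x^{-p-1})$. With such a choice of $x_i$, $\pi_i\ge(4k_i^{p+3})^{-k_i}$. Let $k_i$ increase so slowly that these bounds have infinite sum. The samples $X_{N_i+1},\ldots,X_{2N_i}$ are disjoint, so by the second Borel–Cantelli lemma $\|f_{2N_i}-f\|>\frac14$ infinitely often, almost surely. This completes the proof of Theorem C.

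Theorem C does not decide whether weak consistency always implies strong consistency for tails, such as the lognormal, which violate (16) but have all moments finite. That question is left open.

Invariance under dilations cannot be dispensed with either, even when $f$ and $K$ are both the standard normal density. Let

$$\|u\|=\sup_{j\ge1}\,2^j\Big|\int\exp(i2^jx)\,u(x)\,dx\Big|,$$

so that every condition except (C2)(c) holds. The bias has norm $O(h^2)$, and

$$\mathbb E\|f_n-\mathbb Ef_n\|\le n^{-1/2}\sum_j2^j\exp(-4^jh^2/2)\le C(nh^2)^{-1/2}.$$

The estimate is therefore weakly consistent if $h\to0$ and $nh^2\to\infty$. For $n=k4^j$ and $h=2^{-j}$, however,

$$\|f_n-\mathbb Ef_n\|\ge(ekn)^{-1/2}\Big|\sum_{l\le n}\{\cos(2^jX_l)-\mathbb E\cos(2^jX_l)\}\Big|.$$

For fixed $k$, the central limit theorem and the Hewitt–Savage law show that the right side almost surely exceeds one for infinitely many $j$.

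For $k=1,2,\ldots$ in turn, choose a finite set of values of $j$, beyond those already used, at one of which this happens with probability at least $\frac12$. Use $h=2^{-j}$ at the corresponding sample sizes and $h=n^{-1/4}$ at all others. The resulting estimate is weakly but not strongly consistent.
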